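\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\renewcommand{\div}{\operatorname{div}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}

\begin{document}
\begin{frontmatter}

\title{Adaptive Learning in Large Populations: a Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the results of Perepelitsa (2019) on the long-time
behavior of a large population that learns a symmetric $2\times2$ game by
Harley's rule. An exact change of variables removes the memory factor $\mu$ from
the model. With zero residual stimuli it gives the learning time
$T_\mu=\mu^{-1}\log(1+\mu T_0)$, and the limiting strategies are decided by
whether one integral is finite. With memory decay and positive residuals, one
Lyapunov function shows that the population concentrates at a single mixed
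strategy, for all positive payoffs.
\end{abstract}

\begin{keyword}
Adaptive learning \sep relative payoff sum \sep symmetric games \sep
Lyapunov function
\end{keyword}

\end{frontmatter}

\section{Introduction}

Harley (1981) asked how an animal could learn a good strategy from its own
rewards, and proposed the relative payoff sum (RPS) rule. The animal keeps a
stimulus for each action and chooses actions with probabilities proportional to
the stimuli. Each payoff is added to the stimulus of the action that earned it,
while all stimuli fade toward fixed residual levels. Roth \& Erev (1995) used a
closely related rule to describe experiments with human players.

Rules of this kind lead to equations of replicator type. This was shown by
B\"orgers \& Sarin (1997) for reinforcement of probabilities, and by Beggs (2005)
and Hopkins \& Posch (2005) for accumulated payoffs, where an agent's speed of
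learning is inversely proportional to its total stimulus. Hopkins (1999) studied
the aggregate behavior of randomly matched learners. Perepelitsa (2019) obtained a
nonlinear transport equation for the distribution of stimuli in a population of
RPS learners. A related equation for market entry games is analyzed by Bou Dagher,
Perepelitsa \& Zatorska (2026).

The main result of Perepelitsa (2019) is a description of the long-time behavior
of his equation in symmetric $2\times2$ games. It is stated in prose, at the end
of his introduction and in his sections 2.2--2.5, and the regimes are argued
separately. The mixed equilibrium is treated by estimating a moment of the
solution. The other arguments use phase portraits drawn at a frozen time, or
replace the population by a single agent. In particular, for positive residuals
the contraction of the population to a point is asserted without an estimate. We
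know of no later proof.

Our goal is to obtain the whole description from one scalar equation, which is
\eqref{key} below. An integrating factor and a change of clock show that agents
differ only in their current strategy and in a speed that lies between two
positive constants. Nothing else about the speeds is needed for convergence. The
proofs use no phase portraits, no approximation of the population, and no result
of the original paper.

The tools are classical. The integrating factor expresses the familiar fact that
discounting old payoffs is equivalent to inflating new ones. Our Lyapunov function
is a population average of the kind of function, mean fitness plus logarithmic
terms, that Hofbauer (1985) found for the selection--mutation equation. For
potential functions in heterogeneous populations see also Zusai (2019). The
derivation of the PDE in section \ref{sec:FP} is the standard martingale and
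coupling argument of Kurtz (1970) and Sznitman (1991).

As in the original paper, the long-time statements concern the PDE and not the
finite stochastic population. With perfect memory or zero residuals, every agent
learns a dominant action. In a game with a stable mixed equilibrium the population
mean reaches it while the agents remain different, and in a coordination game the
initial mean selects the outcome (Theorems \ref{t:pure}--\ref{t:two}). Memory decay
turns algebraic convergence into exponential convergence, at a rate proportional
to the memory factor (Theorem \ref{t:speed}). With memory decay and positive
residuals, all agents approach the same mixed strategy (Theorem \ref{t:res}). Two
side remarks of the original paper need a qualification, which is given after
Theorem \ref{t:res}.

\section{The Model}

There are two actions, A and B, with the payoffs in table \ref{tab}.
\begin{table}[ht]
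\centering
\begin{tabular}{@{}lcc@{}}
\toprule
  & A & B\\
A & $(ah,ah)$ & $(dh,ch)$\\
B & $(ch,dh)$ & $(bh,bh)$\\
\bottomrule
\end{tabular}
\caption{Payoffs in one encounter; $a,b,c,d,h>0$.\label{tab}}
\end{table}
An agent with stimuli $s=(s_1,s_2)$ plays A and B with probabilities
\[
p=p_1=\frac{s_1}{s_1+s_2},\qquad q=p_2=1-p.
\]
Every $\delta$ units of time, a uniformly chosen pair out of $N$ agents plays the
game. Each of the two then updates its stimuli by
\begin{equation}\label{rule}
s\longmapsto s+h\bigl(\mu(r-s)+\pi\bigr).
\end{equation}
Here $\mu\ge0$ is the memory factor and $r=(r_1,r_2)$, $r_i\ge0$, is the vector of
residuals. The vector $\pi$ is $(a,0)$, $(d,0)$, $(0,c)$ or $(0,b)$ for the
outcomes (A,A), (A,B), (B,A), (B,B), the agent's own action being listed first.

Against opponents who play A with mean probability $m$, the two actions earn
\[
W_1(m)=am+d(1-m),\qquad W_2(m)=cm+b(1-m).
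\]
The advantage of A is the affine function
\[
D(m)=W_1(m)-W_2(m)=(a-c)m+(d-b)(1-m).
\]
When $D$ has an isolated zero in $(0,1)$, we call it $m_*$. Thus
$m_*=(d-b)/(c-a+d-b)$.

\subsection{Stimuli-space}

For small $h$ and large $N$, the distribution $f$ of the stimuli obeys
\begin{equation}\label{pde}
\partial_tf+\div(uf)=0,\qquad
u_i(s,m)=W_i(m)p_i+\mu(r_i-s_i),\qquad m(t)=\int p\,df.
\end{equation}
The initial distribution $f_0$ may be any probability measure whose support
$\Omega$ is a compact subset of the open quadrant. This includes the densities
considered by Perepelitsa (2019). As there, the solution is the image of $f_0$
under the characteristic flow
\[
\frac{ds}{dt}=u(s,m(t)),\qquad s(0,x)=x\in\Omega.
\]
We label agents by $x$ and write $\av{\cdot}$ for the average with respect to
$f_0$, so that $m=\av p$. All limits are uniform in $x\in\Omega$, and are taken as
$t\to\infty$ unless stated otherwise.

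Set
\[
\theta=\int_0^te^{\mu t'}dt',\qquad y=e^{\mu t}s=(1+\mu\theta)s,\qquad
\rho_i=\mu r_i.
\]
Rescaling the stimuli does not change $p$, and the characteristic equations become
\begin{equation}\label{y}
\frac{dy_i}{d\theta}=W_i(m)p_i+\rho_i,\qquad p_i=\frac{y_i}{y_1+y_2},\qquad
y(0,x)=x.
\end{equation}
\emph{The memory factor now appears only through the constants $\rho_i$.}

The derivative of $y_1+y_2$ lies between $\min(a,b,c,d)$ and
$\max(a,b,c,d)+\rho_1+\rho_2$. Hence there is a constant $K$ such that, for all
agents and all times,
\[
K^{-1}\le w:=\frac{1+\theta}{y_1+y_2}\le K.
\]
Let a dot denote the derivative in $\tau=\log(1+\theta)$, and let $z=\log(p/q)$.
By \eqref{y}, the $\tau$-derivative of $\log y_i$ is $w(W_i+\rho_i/p_i)$.
Subtracting gives the equation on which the paper rests:
\begin{equation}\label{key}
\boxed{\ \dot z=w\Bigl(D(m)+\frac{\rho_1}{p}-\frac{\rho_2}{q}\Bigr),\qquad
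\dot p=pq\,\dot z.\ }
\end{equation}

Once the strategies are known to converge, so do the suitably scaled stimuli.
Indeed, if $p_i\to p_i^\infty$ and $m\to m_\infty$, then integration of \eqref{y}
gives
\begin{equation}\label{stim}
\frac{y_i}{\theta}\to v_i:=W_i(m_\infty)p_i^\infty+\rho_i,
\quad\text{so}\quad
\begin{cases}
s/t\to v,&\mu=0,\\
s\to v/\mu,&\mu>0.
\end{cases}
\end{equation}

In Theorems \ref{t:pure}--\ref{t:two} we assume $\rho_1=\rho_2=0$. This covers
both perfect memory ($\mu=0$) and zero residuals ($r=0$). The proofs are in the
Appendix.

\subsection{Pure Nash equilibrium}

\begin{theorem}\label{t:pure}
Let $a>c$ and $d>b$. Then $m$ increases to $1$ and $p\to1$. If $\mu=0$, then
$s/t\to(a,0)$. If $\mu>0$, then $s\to(a/\mu,0)$, so $f$ converges weakly to the
unit mass at that point.
\end{theorem}

The case $a<c$, $d<b$ follows by exchanging the names of the actions.

\subsection{Mixed Nash equilibrium}

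\begin{theorem}\label{t:mixed}
Let $a<c$ and $d>b$. Then $m$ converges monotonically to $m_*$, and each agent's
strategy converges to a limit $p^\infty(x)\in(0,1)$. If $m(0)=m_*$, no strategy
ever changes. If $f_0$ has a density, then $p^\infty$ has positive variance: the
population stays heterogeneous.
\end{theorem}

In the original paper, heterogeneity is shown for the example $m(0)=m_*$.

\subsection{Two Nash equilibria}

\begin{theorem}\label{t:two}
Let $a>c$ and $d<b$. If $m(0)>m_*$, then $p\to1$. If $m(0)<m_*$, then $p\to0$. If
$m(0)=m_*$, no strategy ever changes.
\end{theorem}

\subsection{Memory factor RPS}

We now compare different values of $\mu$, for the same game and the same $f_0$. A
\emph{learning time} $T_\mu$ is the first time at which the strategies meet a
prescribed criterion. An example is $T_\mu(\varepsilon)$, the first time at which
$q\le\varepsilon$ for all agents.

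\begin{theorem}\label{t:speed}
Let $r=0$.
\begin{enumerate}
\item[(i)] In every game, the strategies at time $t$ with memory factor $\mu>0$
are the strategies at time $(e^{\mu t}-1)/\mu$ with perfect memory. So any
learning time with $0<T_0<\infty$ is strictly decreasing in $\mu$, and
\begin{equation}\label{T}
T_\mu=\frac{\log(1+\mu T_0)}{\mu}.
\end{equation}
\item[(ii)] Let $a>c$, $d>b$ and $\kappa=(a-c)/a$. Then $q=t^{-\kappa+o(1)}$ for
$\mu=0$, and $q=e^{-(\kappa\mu+o(1))t}$ for $\mu>0$. In the latter case
\[
T_\mu(\varepsilon)\sim\frac{\log(1/\varepsilon)}{\kappa\mu}
\qquad\text{as }\varepsilon\to0.
\]
\item[(iii)] In the same games, fix $\mu<\mu'$ and
$0<\varepsilon<\max_\Omega q(0,x)$. The inequality
$T_{\mu'}(\varepsilon)<T_\mu(\varepsilon)<\infty$ remains true for all
sufficiently small residuals.
\end{enumerate}
\end{theorem}

Thus the characteristic time of convergence is $1/(\kappa\mu)$, inversely
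proportional to the memory factor.

\begin{theorem}\label{t:res}
Let $\mu,r_1,r_2>0$, and let $a,b,c,d>0$ be arbitrary. Then the stimuli of all
agents converge to one point $s^*$, so $f$ converges weakly to the unit mass at
$s^*$. The common limiting strategy $m_\infty\in(0,1)$ is a root of
\[
Q(\xi)=\xi(1-\xi)D(\xi)+\rho_1(1-\xi)-\rho_2\xi.
\]
The point $s^*$ satisfies $s_i^*>r_i$ and is an asymptotically stable node of the
field $u(\cdot,m_\infty)$. The difference $s_1^*/s_2^*-r_1/r_2$ has the sign of
$D(m_\infty)$. In particular it is positive when $a>c$ and $d>b$.
\end{theorem}

Perepelitsa (2019) calls the limit stable, and says that $s_1^*/s_2^*>r_1/r_2$
when (A,A) is a Nash equilibrium. These remarks have to be read as in Theorem
\ref{t:res}. To see this, take $a=b$, $c=d$, $r_1=r_2$ and $a-c>4\rho_1$, with
$f_0$ symmetric in $s_1,s_2$. By symmetry $m\equiv1/2$, so $s_1^*/s_2^*=r_1/r_2$
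although (A,A) is a strict equilibrium. Moreover, identical agents obey
$\dot p=wQ(p)$, and here
\[
Q(\xi)=(2\xi-1)\bigl((a-c)\xi(1-\xi)-\rho_1\bigr),\qquad Q'(1/2)>0.
\]
So this limit is unstable when the whole population is displaced.

\subsection{Relation to the Replicator Dynamics Equation}

If $f_0$ is a point mass and $\rho_1=\rho_2=0$, then $m=p$ and \eqref{key} is the
replicator equation $\dot p=wp(1-p)D(p)$, run at speed $w$.

The simulation in Perepelitsa (2019) starts all agents at $(1,1)$, with $a=3$,
$b=1$, $c=d=2$. For $Y=y_1+y_2$, equation \eqref{y} then reads $dp/d\theta=pq/Y$,
$dY/d\theta=1+2p$. Its solution is $Y=p/(2q^3)$, $q^{-3}=8+6\theta$. Hence
\[
T_\mu(0.1)=\mu^{-1}\log(1+496\mu/3).
\]
At a fixed threshold, the law $C/\mu$ fitted there therefore carries a logarithmic
correction.

\section{Appendix: the PDE model and the proofs}

\subsection{Fokker--Planck equation}\label{sec:FP}

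Regard \eqref{y}, with $m=\av p$, as an ODE in the Banach space
$C(\Omega;\mathbb R^2)$. Choose $\sigma>0$ below both coordinates of every point
of $\Omega$. On the set where $y_1,y_2\ge\sigma$, the right-hand side is bounded
and Lipschitz and has positive components. The Picard iterates therefore stay in
this set and converge to a unique global solution. By Gronwall's inequality, the
solution depends continuously on $(\rho_1,\rho_2)$ on bounded intervals of
$\theta$.

The next statement derives \eqref{pde} from the rule \eqref{rule}, without assuming
that agents remain independent. It is included for completeness, and the proofs of
Theorems \ref{t:pure}--\ref{t:res} do not use it.

\begin{proposition}
Let $N\ge2$, $h\le1$, $\mu h\le1$ and $\delta=2h/N$. Let the initial stimuli
$x^1,\dots,x^N$ be independent with law $f_0$, and let $X_n^k$ be the stimuli of
agent $k$ after $n$ games. For each $T$ there is a constant $C$, independent of $h$
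and $N$, such that
\[
e_n:=\mathbb E\,|X_n^k-s(n\delta,x^k)|\le C\,(h^{1/2}+N^{-1/2})
\qquad\text{for }n\delta\le T.
\]
\end{proposition}

The original paper takes $\delta=4h/N$; this constant only sets the unit of time.

\begin{proof}
Decrease $\sigma$ so that $\mu\sigma\le\min(a,b,c,d)$, and take $L$ large. Both
\eqref{rule} and the characteristics preserve the convex region
\[
s_1,s_2\ge0,\qquad s_1+s_2\ge\sigma,\qquad \mu(s_1+s_2)\le L.
\]
On it $p$ and $u$ are bounded and Lipschitz, and each update has size $O(h)$.

Agent $k$ takes part in a given game with probability $2/N$. Its conditional mean
increment is therefore $\delta u(X_n^k,m_n^k)$, where $m_n^k$ is the mean strategy
of the other agents. Thus
\[
X_n^k=x^k+\delta\sum_{l<n}u(X_l^k,m_l^k)+M_n,
\]
where $M_n$ is a martingale with $\mathbb E|M_n|^2\le Cnh^2/N\le CTh$. The
characteristic $s(n\delta,x^k)$ satisfies the same formula, with $m(l\delta)$ in
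place of $m_l^k$ and $O(\delta)$ in place of $M_n$.

The variables $p(l\delta,x^j)$, $j\ne k$, are independent with mean $m(l\delta)$,
and by symmetry $e_l$ is the same for all agents. Hence
$\mathbb E|m_l^k-m(l\delta)|\le Ce_l+(N-1)^{-1/2}$. Subtracting the two formulas
gives
\[
e_n\le C\delta\sum_{l<n}e_l+C(h^{1/2}+N^{-1/2}),
\]
and the discrete Gronwall inequality finishes the proof.
\end{proof}

\subsection{Perfect memory or zero residuals}

\begin{proof}[Proof of Theorems \ref{t:pure}--\ref{t:two}]
Here \eqref{key} is $\dot z=wD(m)$, and so $\dot m=\av{wpq}D(m)$. Since $D$ is
affine, $D(m)$ solves a homogeneous linear ODE and keeps its initial sign. If it is
zero, no strategy changes. Otherwise, exchanging the actions if necessary, we may
assume $D(m)>0$. Then $m$ increases to a limit $m_\infty$ with $D(m_\infty)\ge0$,
and
\[
K^{-1}D(m)\le\dot z\le KD(m).
\]
Let $J=\int_0^\infty D(m)\,d\tau$. There are two alternatives.
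\begin{itemize}
\item If $J=\infty$, then $z\to\infty$ uniformly. Hence $p\to1$, $m_\infty=1$ and
$D(1)\ge0$.
\item If $J<\infty$, then $z$ converges uniformly to a finite limit, and
$D(m_\infty)=0$.
\end{itemize}
In Theorems \ref{t:pure} and \ref{t:two} we have $D>0$ on $[m(0),1]$, which
excludes the second alternative. In Theorem \ref{t:mixed} we have $D(1)<0$, which
excludes the first. The limits of the stimuli follow from \eqref{stim}.

It remains to prove the variance claim of Theorem \ref{t:mixed}, where $J<\infty$.
If $f_0$ has a density, then $\Omega$ has positive area, so it contains two points
$x,\tilde x$ on a line of slope $-1$. Order them so that
$\alpha=\log(y_1/\tilde y_1)$ and $\beta=\log(\tilde y_2/y_2)$ are initially
positive. As long as both are positive, we have
$e^{-\beta}\le\tilde w/w\le e^{\alpha}$, and hence
$-K\alpha\le w-\tilde w\le K\beta$. Therefore
\[
\dot\alpha=W_1(w-\tilde w)\ge-KW_1\alpha,\qquad
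\dot\beta=W_2(\tilde w-w)\ge-KW_2\beta,
\]
and both stay positive forever. The gap $\eta=z-\tilde z=\alpha+\beta$ then
satisfies $\dot\eta=D(m)(w-\tilde w)\ge-KD(m)\eta$, so $\eta\ge\eta(0)e^{-KJ}>0$.
Thus the continuous function $p^\infty$ is not constant on the support of $f_0$,
and its variance is positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:speed}]
(i) For $r=0$, system \eqref{y} does not contain $\mu$, and $\theta=t$ when
$\mu=0$. This gives the first claim. Since $dt=d\theta/(1+\mu\theta)$, we get
$T_\mu=\int_0^{T_0}d\theta/(1+\mu\theta)$, which is strictly decreasing in $\mu$
and equals \eqref{T}.

(ii) By Theorem \ref{t:pure} and \eqref{stim}, $D(m)\to a-c$ and $w\to1/a$. Hence
$\dot z\to\kappa$ and $\log q=-(\kappa+o(1))\tau$. Now use $\tau=\log(1+t)$ for
$\mu=0$, and $\tau=\mu t+O(1)$ for $\mu>0$.

(iii) For $r=0$, the function $\max_\Omega q$ is continuous and strictly decreases
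to $0$. By continuous dependence on $(\rho_1,\rho_2)$, the time at which it first
reaches $\varepsilon$ is continuous in $r$ at $r=0$. The strict inequality from (i)
therefore persists.
\end{proof}

\subsection{Positive residuals}

\begin{proof}[Proof of Theorem \ref{t:res}]
For each $m$ there is a unique $P=P(m)\in(0,1)$ with
\[
D(m)=\frac{\rho_2}{1-P}-\frac{\rho_1}{P},
\]
because the right-hand side increases from $-\infty$ to $\infty$. The function $P$
is continuous. Its fixed points are roots of the polynomial $Q$, and there are
finitely many because $Q(0)=\rho_1\ne0$. Substituting this expression for $D(m)$
into \eqref{key} gives
\begin{equation}\label{relax}
\dot p=\omega\,(P(m)-p),\qquad
\omega=w\Bigl(\frac{\rho_1q}{P}+\frac{\rho_2p}{1-P}\Bigr)
\ge\omega_0:=\frac{\min(\rho_1,\rho_2)}{K}.
\end{equation}
So all agents move toward a common target, and the task is to show that $m$
converges.

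The function
\[
V=\int_0^mD(\xi)\,d\xi+\av{\rho_1\log p+\rho_2\log q}
\]
is finite at time $0$ and bounded above by $\max_{[0,1]}|D|$. By \eqref{key},
\[
\dot V=\Bigl\langle\Bigl(D(m)+\frac{\rho_1}{p}-\frac{\rho_2}{q}\Bigr)\dot p
\Bigr\rangle
=\Bigl\langle\frac{\dot p^2}{wpq}\Bigr\rangle\ge\frac{\av{\dot p^2}}{K}.
\]
Hence $\av{\dot p^2}$ is integrable over $0\le\tau<\infty$.

Put $H(m)=\int_0^m|P(\xi)-\xi|\,d\xi$. We have $|\dot m|\le\av{|\dot p|}$, and
\eqref{relax} gives $|P(m)-m|\le\av{|P(m)-p|}\le\av{|\dot p|}/\omega_0$. Therefore
\[
\Bigl|\frac{d}{d\tau}H(m)\Bigr|=|P(m)-m|\,|\dot m|
\le\frac{\av{\dot p^2}}{\omega_0},
\]
and $H(m)$ converges. The function $H$ is continuous and strictly increasing on
$[0,1]$, since $P$ has finitely many fixed points. So $m$ converges to some
$m_\infty$.

Given $\varepsilon>0$, choose $\tau_0$ with $|P(m)-P(m_\infty)|\le\varepsilon$ for
$\tau\ge\tau_0$. Variation of constants in \eqref{relax} gives, for every agent,
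\[
|p-P(m_\infty)|\le\varepsilon+e^{-\omega_0(\tau-\tau_0)},\qquad\tau\ge\tau_0.
\]
Thus $p\to P(m_\infty)$ uniformly. Averaging shows that $m_\infty=P(m_\infty)$, so
$m_\infty\in(0,1)$ and $Q(m_\infty)=0$.

For the remaining claims, evaluate $p$, $q$ and $W_i$ at the limit. By
\eqref{stim}, all stimuli converge to $s_i^*=r_i+W_ip_i/\mu>r_i$, which is a zero
of $u(\cdot,m_\infty)$. The identity $D(m_\infty)=\rho_2/q-\rho_1/p$ shows that
$s_1^*/s_2^*-r_1/r_2$ has the sign of $D(m_\infty)$. Finally, with
$S=s_1^*+s_2^*$, the Jacobian of $u(\cdot,m_\infty)$ at $s^*$ is
$-\mu I+S^{-1}(W_1,-W_2)^{\mathsf T}(q,-p)$. Its eigenvalues are $-\mu$ and
$-\mu+(W_1q+W_2p)/S$. Both are negative, because $W_i/S=\mu(1-r_i/s_i^*)<\mu$.
\end{proof}

\end{document}
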